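\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\GL}{GL}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ket}[1]{|#1\rangle}
\setlist{nosep}
\allowdisplaybreaks
\title{Quantum-State Oblivious Transfer over Pure-Loss and Dephasing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the quantum-state oblivious transfer capacity of two channels that do not flag their errors. The parties have independent channel uses and authenticated classical communication. They share no initial entanglement and cannot access the channel environment. Either party may be malicious, and we require simulation-based security with abort and vanishing error. For the pure-loss bosonic channel with transmissivity $0<\eta<1$ and no energy constraint, the capacity is $-\log_2(1-\eta)$ qubits per use. This is the optimal rate for sending quantum states with two-way classical communication and no security requirement. For the qubit dephasing channel with phase-flip probability $p$, the capacity is $\min\{h(p),1-h(p)\}$, where $h$ is the binary entropy. In our scheme, Alice extracts one register entangled with Bob and another entangled with the environment. She then rearranges them under Bob's coherent control, which hides from her which is which. Tests against cheating by either party use an arbitrarily small fraction of the channel uses.
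\end{abstract}

\section{Introduction}

In quantum-state oblivious transfer, Alice has two quantum registers and Bob wants one of them. Bob should receive that register and learn nothing about the other, and Alice should not learn which one he received. Noiseless communication does not suffice for oblivious transfer \cite{lo}, but a noisy channel can \cite{ck}. Chou \cite{chou} introduced the quantum-state oblivious transfer capacity and obtained the value $\min\{\epsilon,1-\epsilon\}$ for the qubit erasure channel with erasure probability $\epsilon$.

The schemes of \cite{chou} depend on a special feature of erasures: Bob knows which positions reached him, and Alice does not. Most physical noise offers no such record. The same obstacle is familiar in the classical theory, where the capacity of the binary erasure channel is known \cite{ac} and that of the binary symmetric channel is not, even for honest-but-curious parties \cite{suda,koyama}.

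In this paper, we determine the capacity of the pure-loss bosonic channel, which is the standard model of an optical fiber, and of the qubit dephasing channel. As in \cite{chou}, the only free resource is classical communication, the channel is known, and its environment is inaccessible. Security holds against malicious parties, with vanishing error. With no energy constraint on the pure-loss channel, the two capacities are
\[
-\log(1-\eta)\qquad\text{and}\qquad\min\{h(p),1-h(p)\}.
\]
The first is the two-way assisted quantum capacity \cite{plob}, so obliviousness costs no rate at any transmissivity $0<\eta<1$. The second is the expression that Ahlswede and Csisz\'ar \cite{ac} obtained as an upper bound for the binary symmetric channel. To our knowledge, these are the first exact quantum-state oblivious transfer capacities in this model for channels other than erasure channels.

The difficulty lies in the achievability. One could teleport both inputs in encrypted form and then transfer one key obliviously, but this consumes two ebits per delivered qubit. To consume only one, Alice must hold two registers, exactly one of which is entangled with Bob, without knowing which. We create this situation in two stages.

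In the first stage, Bob measures a block of channel outputs and announces the result. Alice can then split her side into a register entangled with Bob and a register entangled with the environment. Bob sends a control qubit in superposition, and Alice applies a controlled swap to her two registers and returns the qubit. Both registers are maximally mixed, so she retains no trace of the swap. Random tests force her to behave in this way on most blocks.

She may still learn the swap in a few blocks. A single such block would reveal Bob's choice if he simply told her how to sort the registers. The second stage removes this leak. On each group of blocks, Alice applies a coherent superposition of all invertible linear maps, and Bob checks that the result is invariant under the maps that he can undo on his own registers. We prove that passing this check confines Alice's knowledge to a few rows and columns. A random low-rank perturbation then makes Bob's sorting instruction independent of his choice, and an error-correcting code of rate close to one absorbs the perturbation.

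The converse is short. Oblivious transfer distributes entanglement, which gives the bounds $-\log(1-\eta)$ and $1-h(p)$. An approximate form of the purification argument in \cite{chou} gives the bound $h(p)$.

\emph{Related work.} The closest work is \cite{chou}, from which we take the task, the ideal experiment, and the principle of teleporting the non-chosen input to the environment. Oblivious transfer of classical strings with optical continuous variables was studied under a noisy-storage assumption in \cite{furrer}; we make no assumption on storage. General secure two-party quantum computation is treated in \cite{dns}, without optimizing channel uses. Our block code is state merging \cite{how} in the reverse direction \cite{rci}. The test that forces Bob to make a single choice plays the role of interactive hashing in \cite{cs,chou}, and we implement it by the challenge splitting of \cite{cds}. The analysis of the second stage uses an approximate Efron--Stein decomposition \cite{es}. It rests on a statement about overlapping subgroups that resembles the gluing of random unitaries in \cite{shh}.

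Section~\ref{sec:not} fixes notation, Section~\ref{sec:ps} defines the problem, and Section~\ref{sec:mr} states the results. The achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:not}

Logarithms are to base two, $[n]\triangleq\{1,\dots,n\}$, and $h$ is the binary entropy. We write $H$ for von Neumann entropy, $I(\cdot\,;\cdot)$ for mutual information, $\pi$ for a maximally mixed state, and $\Phi$ for the standard maximally entangled state. A unit vector and its projector are denoted by the same letter. The adjoint of a channel $\mathcal N$ is $\mathcal N^\dagger$.

Let $\F$ be a field of characteristic two with $q$ elements, and let $\operatorname{tr}:\F\to\F_2$ be its trace. For an integer $b$, a \emph{piece} is a register with basis indexed by row vectors in $\F^b$. A register of $d$ pieces has a basis indexed by matrices $x\in\F^{d\times b}$. Up to phase, its Pauli operators are $\mathsf X(\xi)\mathsf Z(\zeta)$, where
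\[
\mathsf X(\xi)\ket x=\ket{x+\xi},\qquad
\mathsf Z(\zeta)\ket x=(-1)^{\operatorname{tr}\sum_{i,j}\zeta_{ij}x_{ij}}\ket x .
\]
The Fourier basis is the joint eigenbasis of the $\mathsf X(\xi)$. For $g\in\GL_d(\F)$, define the unitary $\hat g\ket x\triangleq\ket{gx}$. It acts on Fourier labels by $g^{-T}$, and $\hat g\otimes\hat g$ fixes $\Phi$. The two halves of $\Phi$ give equal outcomes in either basis. For $D\subseteq[d]$, let $\GL(D)$ be the subgroup acting only on the coordinates in $D$.

\section{Problem Statement}\label{sec:ps}

The pure-loss channel $\mathcal L_\eta$ mixes an input mode with the vacuum on a beam splitter of transmissivity $\eta$. The dephasing channel is $\mathcal Z_p(\rho)\triangleq(1-p)\rho+pZ\rho Z$. In both cases we denote the input by $A'$, Bob's output by $B$, and the inaccessible environment by $E$. Neither honest nor dishonest parties are subject to an energy constraint.

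\begin{definition}
In an $(n,m)$ protocol over a channel $\mathcal N$, Alice has $m$-qubit inputs $A_1,A_2$ and Bob has a choice $C\in\{1,2\}$. They initially share no entanglement or correlated randomness. They may interleave local quantum operations, authenticated classical messages in both directions, and at most $n$ uses of $\mathcal N$ from Alice to Bob. Bob's output $B_{\rm out}$ is an $m$-qubit register or an abort symbol. \hfill$\diamond$
\end{definition}

\begin{definition}\label{def:sec}
A protocol is $\nu$-secure if the following conditions hold within trace distance $\nu$, for every initial state and jointly with an arbitrary reference $R$.
\begin{enumerate}
\item \emph{Correctness.} If both parties are honest, then for each value of $C$, Bob outputs $A_C$.
\item \emph{Dishonest Bob.} For every strategy of Bob there is a simulator that reproduces his final register and the public messages. The simulator receives Bob's initial register, and may select a classical $C'\in\{1,2\}$ and obtain $A_{C'}$. It has no other access to Alice's inputs.
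\item \emph{Dishonest Alice.} For every strategy of Alice there is a simulator that maps her initial register to her final register, the public messages, an abort flag, and two $m$-qubit registers $A_1',A_2'$. Let $B_{\rm out}$ be the abort symbol if the flag is set and $A_C'$ otherwise. For each value of $C$, this reproduces the joint state of Alice's final register, the public messages, and $B_{\rm out}$.
\end{enumerate}
The simulators depend neither on the initial state nor on $C$. \hfill$\diamond$
\end{definition}

Conditions 2 and 3 use the ideal experiment of \cite[Definition 3]{chou}. That paper also imposes exact correctness and privacy conditions on honest executions, one of which refers to the erasure pattern. We do not impose those conditions.

\begin{definition}
A rate $r$ is achievable if, for every $\nu>0$ and all large $n$, there is a $\nu$-secure $(n,\lfloor nr\rfloor)$ protocol. The capacity $C_{\rm QOT}(\mathcal N)$ is the supremum of the achievable rates. \hfill$\diamond$
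\end{definition}

\section{Main Results}\label{sec:mr}

\subsection{Pure-Loss Channel}

\begin{theorem}\label{th1}
For $0<\eta<1$ and with no energy constraint,
\[
C_{\rm QOT}(\mathcal L_\eta)=-\log(1-\eta).
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} proves the lower bound and Section~\ref{sec:conv} the upper bound.
\end{proof}

At each fixed rate below capacity, honest Alice uses a bounded number of photons per mode. Security holds for arbitrary inputs of a dishonest Alice.

\subsection{Dephasing Channel}

\begin{theorem}\label{th2}
For $0\le p\le1$,
\[
C_{\rm QOT}(\mathcal Z_p)=\min\{h(p),1-h(p)\}.
\]
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} proves the lower bound and Section~\ref{sec:conv} the upper bound.
\end{proof}

The term $1-h(p)$ is the rate of entanglement with Bob, which carries the chosen input. The term $h(p)$ is the rate of entanglement with the environment, which absorbs the other input. Both converses involve only parties who follow the protocol and keep all their records. Hence, restricting the adversary to such behavior does not increase either capacity.

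\section{Achievability Proof of Theorems \ref{th1} and \ref{th2}}\label{sec:ach}

Section~\ref{sec:pre} collects four ingredients, Section~\ref{sec:cs} gives the scheme, and Section~\ref{sec:an} analyzes it.

Fix one of the two channels $\mathcal N$, a rate $r>0$ below its claimed capacity, and $\nu>0$. Set $M\triangleq\lceil2/\nu\rceil$. Choose positive constants $\varepsilon,\beta,\lambda,\gamma,a,\delta$ in this order, each sufficiently small in terms of everything before it. In particular, $1/\varepsilon\ge10^3$ is an integer, and
\[
h(\beta)\le\varepsilon,\quad(2\lambda)^\beta\le\tfrac14,\quad\lambda\le\varepsilon^3/10^4,\quad\gamma\le\lambda/10,\quad\delta\le a\lambda/10^3 .
\]
The scheme uses $N$ blocks of $\ell$ channel uses, which are later arranged in $G$ groups of $w$ blocks. The parameters are
\begin{gather*}
N\triangleq\lfloor2^{a\ell}\rfloor,\quad f\triangleq8\lceil\log N\rceil,\quad w\triangleq f/\varepsilon,\quad G\triangleq\lfloor(1-3\gamma)N/w\rfloor,\\
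q\triangleq2^{100/\varepsilon},\quad b\triangleq\lfloor r\ell/\log q\rfloor,\quad k\triangleq b\log q,\quad b'\triangleq b-6w,\quad\tau\triangleq N^{-1/4}.
\end{gather*}
A piece thus has $k$ qubits, and $q^f=2^{100w}$. We take $a$ small enough that $b'\ge10w$. All limits are for $\ell\to\infty$ and are uniform over strategies and initial states.

\subsection{Preliminaries}\label{sec:pre}

\subsubsection{Block code}

Let Alice send the $A'$ part of a pure state $\varphi^{AA'}$ through the channel, giving $\psi^{ABE}$. A \emph{block code} consists of a measurement by Bob with finitely many Kraus operators $G_s:B^\ell\to\tilde X_0$, and isometries
\[
U_s:A^\ell\to X_0TJO,\qquad V:E^\ell\to\tilde T\tilde J .
\]
Here $X_0$ and $T$ have at least $k$ qubits each, $J$ is a leftover register, and $O$ indicates failure. Write $G_s\psi^{\otimes\ell}=\sqrt{P(s)}\,\chi_s$ with $\chi_s$ a unit vector.

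Alice \emph{extracts} as follows. She applies $U_s$, and then a random unitary $\Theta$ consisting of a uniform Pauli on $X_0$ and a uniform Clifford on $T$. The pieces $X$ and $Y$ are the first $k$ qubits of $X_0$ and $T$. Their \emph{mirrors} $\tilde X$ and $\tilde Y$ are the first $k$ qubits of $\tilde X_0$ and $\tilde T$ after the complex conjugate of $\Theta$ is applied. Bob holds $\tilde X$, whereas $\tilde Y$ lies in the environment.

\begin{lemma}\label{lem:block}
There is a state $\varphi$ with finite-dimensional $A$, depending only on $\mathcal N$ and $r$, such that $H(A)_\psi-H(E)_\psi>r$. For small $\delta$ and large $\ell$, it has a block code in which $X_0TJO$ has $O(\ell)$ qubits, with a constant independent of $\delta$, and the following hold.
\begin{enumerate}[(a)]
\item For some unit vector $\upsilon^{J\tilde J}$,
\[
\sum_sP(s)\bigl\|(U_s\otimes V)\chi_s-\Phi^{X_0\tilde X_0}\otimes\Phi^{T\tilde T}\otimes\upsilon\otimes\ket0^O\bigr\|^2\le2^{-\Omega(\ell)}.
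\]
\item The ensemble $\{P(s),\chi_s\}$ satisfies $I(s;A^\ell)\le2\delta\ell$.
\item There is an observable $W$ on $AB$ with $\|W\|=O(1/\tau)$ and $\Tr W\psi=0$ such that, on the whole input space,
\[
(\operatorname{id}\otimes\mathcal N^\dagger)(W)\ge(1-\tau)I-\varphi .
\]
\item There is an \emph{audit}, in which Alice asks for $\tilde X_0$ after receiving $s$ and measures $A^\ell\tilde X_0$ to obtain a score of magnitude $O(\ell)$. A refusal has score $1$. The mean score is zero if Bob applies $\{G_s\}$ and complies.

There are also channels $\mathcal D_{s,\Theta}$ from $E^\ell$, $J$, and the rest of $T$ to a piece $Y^*$ with the following property. Suppose that Alice prepares $\varphi^{\otimes\ell}$, and that Bob produces $s$ and answers an audit by any strategy, with mean score $z$. Then $z\ge0$, and if Alice extracts instead of auditing,
\[
\Prb[O=0\text{ and }YY^*\text{ is not found in }\Phi]\le2z+o(1).
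\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

For $\mathcal L_\eta$, the state $\psi$ has bounded photon number. Outside this bound, we extend $\{G_s\}$ to an instrument and $V$ to a channel in an arbitrary way.

\subsubsection{Hidden linear maps}

Index $2w$ pieces by $[w]\times\{1,2\}$, and let $\Gamma\triangleq\GL_{2w}(\F)$. For $c\in\{0,1\}^w$, define $D(c)\triangleq\{(i,1+c_i):i\in[w]\}$. For $j\in\{1,2\}$, let $\sigma_{j,c}\in\Gamma$ swap the two coordinates of each pair, where necessary, so that $D(c)$ is sent to $[w]\times\{j\}$. A \emph{mask} is a random matrix
\[
\mu\triangleq u\operatorname{diag}(g_0,I)\,u^{-1},
\]
where $u\in\Gamma$ and $g_0\in\GL_{37f}(\F)$ are uniform and independent. Both $\mu-I$ and $\mu^{-1}-I$ have rank at most $37f$.

Let $\mathsf g$ be a register with basis indexed by $\Gamma$, and let $\tilde K$ consist of $2w$ pieces. Define a representation of $\Gamma$ on $\mathsf g\tilde K$, and the projectors onto its $\GL(D)$-invariant vectors, by
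\[
\Pi(u)\ket g\ket x\triangleq\ket{gu^{-1}}\ket{ux},\qquad P_D\triangleq\E_{u\in\GL(D)}\Pi(u).
\]
Let $\mathsf c$ be a register of $w$ qubits. For $j\in\{1,2\}$, the channel $\mathcal H_j$ acts on $\mathsf c\mathsf g\tilde K$ as follows.
\begin{enumerate}
\item Measure $\mathsf c$ to obtain $c$, and then measure $\{P_{D(c)},I-P_{D(c)}\}$. On the second outcome, output only a failure symbol.
\item Otherwise, measure $\mathsf g$ to obtain $g$, sample a mask $\mu$, and apply $\widehat{\sigma_{j,c}\mu}$ to $\tilde K$. Output $\tilde K$ and $g'\triangleq\sigma_{j,c}\mu g^{-1}$.
\end{enumerate}
The values $c$, $g$, and $\mu$ are not output. The next lemma is the central step of the proof.

\begin{lemma}\label{lem:hide}
Let $\omega$ be a state on $\mathsf c\mathsf g\tilde K$ and a reference. Suppose that measuring $\mathsf c$ in the basis $\{\ket+,\ket-\}$ gives at most $\beta w$ outcomes $\ket-$ with certainty. Then
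\[
\|\mathcal H_1(\omega)-\mathcal H_2(\omega)\|_1=O(2^{-f/2}).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:hide}.\end{proof}

\subsubsection{Test sets}

Let $\mathcal S$ be a binary vector space with $G/2<|\mathcal S|\le G$. We call its elements seeds.

\begin{lemma}\label{lem:sets}
There are a constant $L_0$ and, for large $G$, sets $\mathcal T(e)\subseteq[G]$, $e\in\mathcal S$, with the following properties. Each set has size at most $\varepsilon G/2$. Sets with different seeds share at most $\varepsilon^2G/12$ elements. For every $\mathcal B\subseteq[G]$ with $|\mathcal B|\ge\varepsilon G$, fewer than $L_0$ seeds satisfy $|\mathcal T(e)\cap\mathcal B|<\varepsilon^2G/6$.
\end{lemma}
\begin{proof}
Put each element in each set independently with probability $\varepsilon/4$. By the Chernoff bound, there is $\kappa>0$ such that each of the following has probability at most $2^{-\kappa G}$: a given set is too large, a given intersection is too large, or a given set meets a given $\mathcal B$ too little. The last property therefore fails with probability at most $2^GG^{L_0}2^{-\kappa GL_0}$. Take $L_0>2/\kappa$ and apply the union bound.
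\end{proof}

\subsubsection{Outer code}

Consider $G$ registers, each with basis $\F^{w\times b'}$, comprising $n_0\triangleq Gwb'\log q$ qubits. Let $\mathcal E$ be the set of Pauli operators, modulo phase, whose matrices $\xi,\zeta$ have rank at most $111f$ in all but at most $3\varepsilon G$ of the registers. There are at most $q^{t(w+b')}$ matrices of rank at most $t$, so
\[
\log|\mathcal E|\le G+222f(w+b')G\log q+6\varepsilon n_0\le260\varepsilon n_0 .
\]
Let $\mathcal E^t$ be the set of products of $t$ elements of $\mathcal E$. A nonidentity Pauli has zero syndrome for a random stabilizer code with $t'$ generators with probability at most $2^{-t'}$. Hence, there is a stabilizer code encoding
\begin{equation}\label{eq:m}
m\ge(1-600(M+1)\varepsilon)\,n_0
\end{equation}
qubits for which every nonidentity element of $\mathcal E^{2M+2}$ has nonzero syndrome.

The decoder $\mathsf{Dec}$ measures the syndrome and draws $t$ uniformly from $[M]$. If an element of $\mathcal E^t$ has this syndrome, it corrects that element and returns the encoded qubits. Otherwise, it returns $\ket{0^m}$.

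\begin{lemma}\label{lem:dec}
For every input state, with any reference, applying $Q\in\mathcal E$ before $\mathsf{Dec}$ changes the output by at most $1/M$ in trace distance.
\end{lemma}
\begin{proof}
Condition on the syndrome of the original state, and let $t_0$ be the least $t$ for which $\mathcal E^t$ contains an element with this syndrome. Applying $Q$ changes $t_0$ by at most one. Thus, for all but one threshold, either both executions return $\ket{0^m}$ or both correct. In the second case, the product of $Q$ and the two corrections lies in $\mathcal E^{2M+1}$ and has zero syndrome. It is therefore the identity, and the outputs agree.
\end{proof}

\subsection{Coding Scheme}\label{sec:cs}

Algorithm~\ref{alg1} processes one block, and Algorithm~\ref{alg2} is the complete protocol. A missing or malformed message causes an abort.

Apart from the channel uses in Line~1 of Algorithm~\ref{alg1}, quantum registers travel over a noiseless two-way \emph{side channel}. The parties build it beforehand from additional uses of $\mathcal N$: they distill entanglement at rate $r<H(A)_\psi-H(E)_\psi$ with vanishing error \cite{how}, and then teleport. This adds $o(1)$ to the error of an honest execution. It adds nothing to the simulation errors. Indeed, the honest party's part in distillation and teleportation involves no data other than the transmitted register, so an adversary with an ideal side channel can run that part internally. We therefore analyze the scheme with an ideal side channel.

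\begin{algorithm}[!htbp]
\caption{One block}\label{alg1}
\setstretch{1}
\begin{enumerate}[1:]
\item \emph{Transmission.} Alice prepares $\varphi^{\otimes\ell}$ and sends $A'^\ell$ through the channel.
\item \emph{Announcement.} Bob privately chooses test mode with probability $\gamma$, and normal mode otherwise. In normal mode, he applies $\{G_s\}$. In test mode, he keeps $B^\ell$ and samples $s$ from $P$. He announces $s$.
\item \emph{Audit.} With probability $\gamma$, Alice requests an audit. In normal mode, Bob sends $\tilde X_0$ and the block ends. In test mode, he refuses and the block continues. Alice records the audit score.
\item \emph{Extraction.} Alice extracts $X,Y$ and announces $\Theta$. In normal mode, Bob forms $\tilde X$.
\item \emph{Hidden swap.} Bob sends a qubit in the state $\ket+$. Alice swaps $X$ and $Y$ controlled on this qubit and returns it.
\item \emph{Test.} Bob announces the mode.
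\begin{enumerate}[a:]
\item In test mode, Alice sends all of $X_0TJO$. Bob undoes the controlled swap and $\Theta$. He checks that the control is $\ket+$ and that the rest is in the range of $U_s$. If not, the test score is $1$. Otherwise, he undoes $U_s$, measures $W$ on each of the $\ell$ pairs $AB$, and takes the sum as the test score.
\item In normal mode, Alice measures whether $O=0$ and announces the result.
\end{enumerate}
\end{enumerate}
The block is \emph{kept} if there was no audit request, the mode is normal, and $O=0$. Otherwise, it is discarded.
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{Quantum-state oblivious transfer}\label{alg2}
\setstretch{1}
\begin{enumerate}[1:]
\item \emph{Blocks.} The parties run Algorithm~\ref{alg1} $N$ times in sequence. They abort as soon as more than $3\gamma N$ blocks are discarded. At the end, Alice aborts if the audit scores sum to more than $2\gamma^2N$, and Bob aborts if the test scores sum to more than $N^{4/5}$.
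\item \emph{Grouping.} Bob announces $G$ disjoint groups of $w$ kept blocks, chosen uniformly. In each group, Alice's pieces form $K=K_1K_2$, where $K_j$ contains the $j$th piece of every block. Bob's control qubits form $\mathsf c$.
\item \emph{Hidden linear map.}
\begin{enumerate}[a:]
\item For each group, Bob sends $\mathsf g$ in the uniform superposition. Alice applies $\hat g$ to $K$ controlled on $\mathsf g$, and returns $\mathsf g$.
\item Bob draws a uniform seed $e_{3-C}$. He sets $j=3-C$ for the groups in $\mathcal T(e_{3-C})$ and $j=C$ for the others.
\item In each group, Bob measures $\mathsf c$ and places his pieces $\tilde X$ at the positions $D(c)$, with maximally mixed pieces elsewhere. He performs the remaining steps of $\mathcal H_j$ and keeps the $j$th half of the resulting register.
\item Bob announces either failure or $g'$. In the second case the group \emph{survives}, and Alice applies $\hat g'$ to $K$. The parties abort if more than $\varepsilon G$ groups fail.
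\end{enumerate}
From now on, only the first $b'$ columns of each piece are used.
\item \emph{Consistency test.}
\begin{enumerate}[a:]
\item Alice sends a uniform nonzero seed $e$. Bob sets $e_C\triangleq e+e_{3-C}$ and announces $(e_1,e_2)$. Alice checks that $e_1+e_2=e$.
\item For $j\in\{1,2\}$ and each surviving group in $\mathcal T(e_j)\setminus\mathcal T(e_{3-j})$, Alice announces a uniform choice of the computational or Fourier basis. Bob measures his register in this basis and reports the outcome. Alice measures $K_j$ in the same basis. The group passes if the difference has rank at most $37f$.
\item Alice aborts if more than $\varepsilon^2G/100$ tested groups do not pass.
\end{enumerate}
\item \emph{Teleportation.} The \emph{used} groups are the surviving groups outside $\mathcal T(e_1)\cup\mathcal T(e_2)$. For $j\in\{1,2\}$, Alice encodes $A_j$ in the outer code. For each used group, she teleports the corresponding part of the codeword through $K_j$ and announces the Bell outcome.
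\item \emph{Decoding.} Bob applies the Pauli corrections for input $C$ in the used groups, supplies maximally mixed registers for the other groups, and outputs the result of $\mathsf{Dec}$.
\end{enumerate}
\end{algorithm}

\subsection{Coding Scheme Analysis}\label{sec:an}

Line numbers below refer to Algorithm~\ref{alg2} unless stated otherwise.

\subsubsection{Rate}

The side channel carries $O(\gamma\ell N)$ qubits for audits and tests, $2N$ control qubits, and at most $8w^2G\log q$ qubits for the registers $\mathsf g$. The number of channel uses is thus $(1+O(\gamma+a/\varepsilon^2))N\ell$. Also,
\[
n_0\ge(1-4\gamma)N(k-6w\log q).
\]
By \eqref{eq:m}, the rate is arbitrarily close to $r$ when the constants are small. Increasing $\ell$ by one multiplies the blocklength by $2^a+o(1)$, so all large blocklengths are covered at an arbitrarily small further loss.

\subsubsection{Abort probability and correctness}

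We first describe honest Bob's register, for any behavior of Alice. In each kept block, swap the mirrors $\tilde X,\tilde Y$ controlled on Bob's control qubit. In each group, call the resulting register $\tilde K=\tilde K_1\tilde K_2$. Given $c$, Bob holds the pieces of $\tilde K$ in $D(c)$, and $P_{D(c)}$ acts only on his registers.

Replacing the other pieces by maximally mixed ones is equivalent to applying a uniform Pauli $\mathsf X(\xi)\mathsf Z(\zeta)$ supported outside $D(c)$. Conjugation by $\widehat{\sigma_{j,c}\mu}$ turns it into $\mathsf X(\sigma_{j,c}\mu\xi)\mathsf Z(\sigma_{j,c}\mu^{-T}\zeta)$. The $j$th halves of $\sigma_{j,c}\xi$ and $\sigma_{j,c}\zeta$ vanish. Consequently:
\begin{quote}
$(\ast)$ Bob's register after Line~3 is the half $\tilde K_j$ output by $\mathcal H_j$, up to a random Pauli whose two matrices have rank at most $37f$.
\end{quote}

Now let both parties be honest. The blocks are independent, and each is discarded with probability at most $2\gamma+o(1)$. A block contributes mean $\gamma^2$ to the sum of audit scores. It contributes mean zero to the sum of test scores, because Bob undoes Alice's operations exactly. All scores have magnitude $O(\ell N^{1/4})$. By Hoeffding's inequality, Line~1 aborts with probability $o(1)$.

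By Lemma~\ref{lem:block}(a) and $w=O(\ell)$, the state of a group is, on average, within $o(1)$ of $\ket+^{\otimes w}\otimes\Phi^{K\tilde K}$. Starting from this state, Line~3a produces
\[
|\Gamma|^{-1/2}\sum_g\ket g\otimes(I\otimes\hat g^{-1})\Phi^{K\tilde K},
\]
which is fixed by every $\Pi(u)$. The group therefore survives. Both $K$ and $\tilde K$ undergo $\widehat{\sigma_{j,c}\mu}$ in total, so they end in $\Phi$.

By $(\ast)$, a Bell measurement of $K_j$ and Bob's register then gives matrices of rank at most $37f$, and the consistency test passes. By Markov's inequality, with probability $1-o(1)$ only $o(G)$ groups fail, do not pass, or give a Bell outcome of larger rank. Teleportation applies to the codeword the Pauli error given by these Bell outcomes. At most $2\varepsilon G$ groups are unused, so the total error lies in $\mathcal E$ with probability $1-o(1)$. The decoder corrects it.

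\subsubsection{Simulation against a dishonest Bob}

The simulator runs Bob's strategy, honest Alice, and the channel through Line~4. These steps do not involve $A_1,A_2$. At the end of each kept block, it applies $\mathcal D_{s,\Theta}$ to obtain $Y^*$.

After Line~3, it measures the last $6w$ columns of $K$ and of the $w$ pieces $Y^*$ in each surviving group. It measures $3w$ of these columns in the computational basis, obtaining $x\in\F^{2w\times3w}$ and $y\in\F^{w\times3w}$, and chooses $L^Z\in\F^{w\times2w}$ to minimize $\rk(L^Zx-y)$. It measures the other $3w$ columns in the Fourier basis and chooses $L^X$ in the same way. Write $L^Z=(L_1^Z\ L_2^Z)$ and $L^X=(L_1^X\ L_2^X)$ according to $K=K_1K_2$, and define
\[
\mathcal B_j\triangleq\{\text{surviving groups with }\max(\rk L_j^Z,\rk L_j^X)\ge50f\}.
\]
These are the groups in which a substantial part of $K_j$ is out of Bob's reach. The simulator selects $C'$ to minimize $|\mathcal B_{C'}|$, obtains $A_{C'}$, and completes the protocol with $\ket{0^m}$ as the other input.

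The additional operations act only on registers that the protocol never uses again. We may therefore perform them in the real execution too. It remains to show that the input $A_{3-C'}$ has almost no effect.

For a kept block, let $\mathcal V$ be the span of the vectors in which one of Alice's two pieces is in the state $\Phi$ with $Y^*$.

\begin{lemma}\label{lem:bob1}
Each of the following events has probability $o(1)$.
\begin{enumerate}[(a)]
\item Line~1 does not abort, and measuring the projectors onto $\mathcal V$ after Line~1 finds more than $\lambda N$ kept blocks outside $\mathcal V$.
\item The simulator obtains a matrix $x$ of rank less than $2w-f$ in some group and basis.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The measurement of a kept block commutes with the rest of Line~1, so perform it at the end of that block. Let $z_i$ be the mean score of an audit of block $i$, given all earlier classical outcomes. If $YY^*$ is in $\Phi$ before the controlled swap, the state is in $\mathcal V$ afterward. By Lemma~\ref{lem:block}(d), block $i$ is kept and outside $\mathcal V$ with conditional probability at most $2z_i+o(1)$.

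By Azuma's inequality, with probability $1-o(1)$ the audit scores sum to at least $\gamma\sum_iz_i-\gamma^2N$. If Alice does not abort, then $\sum_iz_i\le3\gamma N$. A second application of Azuma's inequality bounds the number of blocks outside $\mathcal V$ by $7\gamma N\le\lambda N$.

(b) Consider either basis. The rank of $x$ commutes with every $\hat g$, so it can be measured before Line~3. It depends only on the unordered pair of rows contributed by each block. Measure this pair at the end of each kept block. This measurement commutes with the controlled swap, and $XY$ is maximally mixed after averaging over $\Theta$.

Fix a set of $w$ blocks. Given the past, the probability that one of them is kept and adds fewer than two dimensions to the span of the preceding rows of this set is at most $2q^{-w}$. A rank deficiency above $f$ requires at least $f/2$ such blocks. The union bound over all sets gives $N^w2^w(2q^{-w})^{f/2}=o(1)$.
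\end{proof}

By Lemma~\ref{lem:bob1}(a) and gentle measurement, we may project the nonaborting state after Line~1 onto the subspace with at most $\lambda N$ blocks outside $\mathcal V$. This changes both executions by $o(1)$. We also discard the event in Lemma~\ref{lem:bob1}(b), and fix the simulator's measurement outcomes. Trace out the pieces $Y^*$, and expand the state in Pauli operators on the first $b'$ columns of the registers $K$, with operators on all other registers as coefficients.

\begin{lemma}\label{lem:bob2}
Every Pauli operator with a nonzero coefficient satisfies
\begin{equation}\label{eq:supp}
\rk(L^Z\xi)\le8f,\quad\rk(L^X\zeta)\le8f,\quad\rk L^Z\ge w-3f,\quad\rk L^X\ge w-3f
\end{equation}
in all but at most $\varepsilon^2G/2500$ surviving groups.
\end{lemma}
\begin{proof}
Purify the execution. Expand each $\mathcal V$ into its two spanning subspaces, and each controlled operation according to the value of its control. The state after Line~3 is then a linear combination of vectors of the following form. For each surviving group there is $u\in\Gamma$ such that, after $\hat u^{-1}$ is applied to $K$, the piece $(i,2)$ is in $\Phi$ with $Y_i^*$ for every block $i$. The only exceptions are at most $\lambda N$ blocks in total.

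Fix such a vector that is not annihilated by the simulator's measurement, and a group with at most $f$ exceptional blocks. Let $\Lambda$ consist of the rows $[w]\times\{2\}$ of $u^{-1}$. On the support of the vector, $\Lambda x$ and $y$ agree outside the exceptional rows, in every column. On the measured columns, this gives $\rk(\Lambda x-y)\le f$, and hence $\rk((L^Z-\Lambda)x)\le2f$. Since $\rk x\ge2w-f$, we obtain
\[
\rk(L^Z-\Lambda)\le3f .
\]
In particular, $\rk L^Z\ge w-3f$. Moreover, on the unmeasured columns, $v^TL^Zx=v^Ty$ for all $v$ in a subspace of $\F^w$ of codimension at most $4f$.

Now take the outer product of two such vectors, and a group with at most $f$ exceptional blocks in each. For $v$ in a subspace of codimension at most $8f$ and every $z\in\F^{b'}$, both vectors are fixed by $\mathsf Z((L^Z)^Tvz^T)\otimes\mathsf Z(vz^T)$. After $Y^*$ is traced out, the outer product commutes with the first factor. Its Pauli components therefore satisfy $v^TL^Z\xi=0$ for all these $v$, so $\rk(L^Z\xi)\le8f$.

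The argument in the Fourier basis is the same, with $u^T$ in place of $u^{-1}$. The number of excluded groups is at most $2\lambda N/f\le4\lambda G/\varepsilon\le\varepsilon^2G/2500$.
\end{proof}

\begin{lemma}\label{lem:bob3}
If $|\mathcal B_1|,|\mathcal B_2|\ge\varepsilon G$, Alice aborts in Line~4 with probability $1-o(1)$.
\end{lemma}
\begin{proof}
For each $\mathcal B_j$, Lemma~\ref{lem:sets} allows fewer than $L_0$ exceptional seeds. Thus, fewer than $L_0^2$ challenges $e$ are sums of an exceptional seed for $\mathcal B_1$ and one for $\mathcal B_2$. For every other challenge, there is $j$ such that at least $\varepsilon^2G/12$ groups of $\mathcal B_j$ are tested on $K_j$.

Call such a group \emph{exposed} if it is tested in the computational basis and $\rk L_j^X\ge50f$, or in the Fourier basis and $\rk L_j^Z\ge50f$. With probability $1-o(1)$, at least $\varepsilon^2G/30$ groups are exposed. If Alice accepts, some $t\triangleq\lceil\varepsilon^2G/50\rceil$ exposed groups must all pass.

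Fix $t$ exposed groups and condition on Bob's reports. This does not enlarge the set of Pauli operators that occur. In each group, choose a $w\times50f$ matrix $D_0$ such that $L_j^XD_0$, or $L_j^ZD_0$ for a Fourier test, is injective. Multiply Alice's outcome by $D_0^T$. By \eqref{eq:supp}, the joint distribution of these $t$ matrices has Fourier coefficients only at tuples whose entries have rank at most $8f$, with at most $\varepsilon^2G/2500\le t/50$ exceptions.

Since $b'\ge10^4f$, there are at most $q^{1.01ib'}$ matrices in $\F^{50f\times b'}$ of rank at most $i$. The Fourier support therefore has size at most $2^Gq^{fb't}q^{8.08fb't}$. Each Fourier coefficient has modulus at most one, so no tuple has probability larger than this size divided by $q^{50fb't}$. At most $q^{37.37fb't}$ tuples are compatible with passing. All $t$ groups thus pass with probability at most $2^Gq^{-3fb't}$. A union bound over the at most $2^G$ sets of groups gives $o(1)$.
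\end{proof}

We may now assume that $|\mathcal B_{C'}|<\varepsilon G$. Let $j=3-C'$, and let $\xi_j$ be the part of $\xi$ on $K_j$. In a group outside $\mathcal B_{C'}$ that satisfies \eqref{eq:supp},
\[
\rk\xi_j\le\rk(L_j^Z\xi_j)+(w-\rk L_j^Z)\le(8f+50f)+(3f+50f)=111f,
\]
and likewise for $\zeta_j$. Hence, every Pauli operator $Q$ that occurs on the registers $K_j$ of the used groups belongs to $\mathcal E$.

For a fixed Bell outcome in Line~5, the component $Q$ contributes, up to a scalar, the partial trace of the codeword multiplied by $Q$. This vanishes unless $Q$ is the identity, since $Q$ has nonzero syndrome. For the identity, it traces out $A_j$. The final state is therefore unchanged when $A_j$ is replaced by $\ket{0^m}$. The simulation error is $o(1)$.

\subsubsection{Simulation against a dishonest Alice}

The simulator runs Alice's strategy, the channel, and honest Bob with choice $1$. It holds the environment, so it can form $\tilde K$. In the used groups, it takes both halves $\tilde K_1,\tilde K_2$ output by $\mathcal H_1$. For each $j$, it performs Line~6 for input $j$ on the halves $\tilde K_j$, and calls the result $A_j'$.

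Call a kept block \emph{marked} if its control qubit is found in $\ket-$ after the controlled swap of the mirrors. This measurement involves only Bob's registers and the environment. To bound the number of marked blocks, we may perform it at the end of each block.

Alice can usually recognize test mode, because the announced $s$ is then unrelated to her state. The next lemma shows that this does not help her. The two modes overlap with probability $2^{-O(\delta\ell)}$, and the tests resolve the much smaller probability $N^{-1/10}$.

\begin{lemma}\label{lem:alice}
Condition on all classical outcomes before a block. There is $\theta\in[0,1]$ such that the mean score in test mode is at least $\theta-\ell\tau$. If $\theta\le N^{-1/10}$, the block is kept and marked with probability at most $\lambda/2$.
\end{lemma}
\begin{proof}
Purify Alice's strategy, and let $\alpha$ be the joint pure state of the channel inputs $A'^\ell$ and all other registers. In test mode, the channel commutes with every later step before the measurement of $W$, so we postpone it. Let $\mathcal A_s$ be the isometry that describes these steps, from the announcement of $s$ until Alice has sent $X_0TJO$. It includes the preparation of the control qubit and the record of $\Theta$.

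Let $Q_s$ project the control, $X_0TJO$, and $A'^\ell$ onto the pure state that honest Alice would produce for $s$ and the recorded $\Theta$. Define
\[
\theta\triangleq\sum_sP(s)\|(I-Q_s)\mathcal A_s\alpha\|^2 .
\]
The bound on the score follows from Lemma~\ref{lem:block}(c) and $\sum_{i=1}^\ell(I-\varphi_i)\ge I-\varphi^{\otimes\ell}$.

Every unit vector in the range of $Q_s$ has the honest marginal on $A'^\ell$. By Uhlmann's theorem, there is an isometry $\mathcal U$ on $A^\ell$ such that $\alpha'\triangleq\mathcal U\varphi^{\otimes\ell}$ satisfies $\|\alpha-\alpha'\|^2\le2\theta$. We can write $Q_s\mathcal A_s\alpha'=\mathcal A_s^0\varphi^{\otimes\ell}$, where the contraction $\mathcal A_s^0$ appends a vector containing the record of $\Theta$ and then performs the honest operations for $s,\Theta$. The operator $M_s\triangleq\mathcal A_s\mathcal U-\mathcal A_s^0$ acts only on $A^\ell$, has norm at most two, and satisfies
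\[
\sum_sP(s)\|M_s\varphi^{\otimes\ell}\|^2\le(\sqrt\theta+\sqrt{2\theta})^2\le6\theta .
\]
Apply data processing of relative entropy to the binary measurement with elements $M_s^\dagger M_s/4$ and $I-M_s^\dagger M_s/4$. Comparing the honest joint state of $s,A^\ell$ with the product of its marginals, Lemma~\ref{lem:block}(b) gives, for $\theta\le N^{-1/10}$,
\begin{equation}\label{eq:dp}
\sum_sP(s)\|M_s\chi_s\|^2\le\frac{4(2\delta\ell+1)}{\log(2N^{1/10}/3)}=\frac{80\delta}{a}+o(1).
\end{equation}

Now consider normal mode. If Alice requests no audit, her operations up to the return of the control are the same as in test mode. Her later operations do not affect the probability of a mark. We may therefore use $\mathcal A_s$ to bound the probability that the block is kept and marked. With $\alpha'$ in place of $\alpha$, the resulting vector for outcome $s$ is $\sqrt{P(s)}(\mathcal A_s^0+M_s)\chi_s$. The first term is marked with total weight $2^{-\Omega(\ell)}$, by Lemma~\ref{lem:block}(a), and \eqref{eq:dp} bounds the second. The probability is thus at most
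\[
3\bigl(2\theta+2^{-\Omega(\ell)}+80\delta/a+o(1)\bigr)\le\lambda/2 .\qedhere
\]
\end{proof}

Let $\theta_i$ be the value given by Lemma~\ref{lem:alice} for block $i$. The scores have magnitude $O(\ell N^{1/4})$. By Azuma's inequality, with probability $1-o(1)$ their sum is at least $\gamma\sum_i(\theta_i-\ell\tau)-N^{4/5}$. If Bob does not abort, then $\gamma\sum_i\theta_i\le3N^{4/5}$, and only $o(N)$ blocks have $\theta_i>N^{-1/10}$. A second application of Azuma's inequality shows that, except with probability $o(1)$, Line~1 aborts or at most $\lambda N$ blocks are marked.

In the latter case, a uniformly chosen group contains more than $\beta w$ marked blocks with probability at most $2^w(2\lambda)^{\beta w}\le2^{-w}=o(1/G)$. By gentle measurement, we may therefore assume, at a cost $o(1)$, that every group satisfies the hypothesis of Lemma~\ref{lem:hide}. Line~3a preserves this hypothesis, since it does not act on $\mathsf c\tilde K$.

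Let $\Omega_C$ be the final state of the simulator's procedure when Bob is run with choice $C$. It comprises Alice's registers, the reference, the public messages, and $A_1'A_2'$. By $(\ast)$ and Lemma~\ref{lem:dec}, taking $A_C'$ as Bob's output in $\Omega_C$ reproduces the real execution within $1/M$. It remains to compare $\Omega_1$ and $\Omega_2$.

Fix the announced pair $(e_1,e_2)$. For either choice, this pair requires one specific value of Bob's seed, which has probability $1/|\mathcal S|$, and requires Alice's challenge to be $e_1+e_2$. For either choice, the groups in $\mathcal T(e_j)\setminus\mathcal T(e_{3-j})$ are processed with index $j$. The two subnormalized branches thus differ only by exchanging $\mathcal H_1$ and $\mathcal H_2$ in the other groups. In those groups, nothing except the output of $\mathcal H_j$ is used afterward.

Apply Lemma~\ref{lem:hide} to one group at a time and sum over the pairs of seeds. This gives
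\[
\|\Omega_1-\Omega_2\|_1\le O(|\mathcal S|G2^{-f/2})+o(1)=o(1),
\]
because $2^{-f/2}\le N^{-4}$. The simulation error is at most $1/M+o(1)\le\nu$ for both choices. This completes the achievability proof.

\section{Converse Proof of Theorems \ref{th1} and \ref{th2}}\label{sec:conv}

Fix a $\nu$-secure $(n,m)$ protocol with $m\ge1$, and use the input $\Phi^{A_1R_1}\otimes\Phi^{A_2R_2}$.

\subsection{Entanglement bound}

If Alice keeps $R_1$ and Bob chooses $C=1$, the protocol generates $m$ ebits with error $\nu$ from $n$ channel uses and classical communication. Hence, $C_{\rm QOT}$ is at most the two-way assisted entanglement generation capacity. By \cite{plob}, this capacity is $-\log(1-\eta)$ for $\mathcal L_\eta$ and $1-h(p)$ for $\mathcal Z_p$.

\subsection{Environment bound}

We adapt the purification argument of \cite{chou} to $\mathcal Z_p$. Use the dilation $\sqrt{1-p}\,I\otimes\ket0^E+\sqrt p\,Z\otimes\ket1^E$. Measuring $E^n$ gives independent Bernoulli bits, so $H(E^n)\le nh(p)$.

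Let both parties run the protocol isometrically and keep copies of all messages. For choice $c$, the final state $\Psi_c$ of their laboratories $\mathsf A,\mathsf B$ and of $E^nR_1R_2$ is pure.

Condition~3 of Definition~\ref{def:sec} shows that the marginals of $\Psi_1$ and $\Psi_2$ on $\mathsf AR_1R_2$ are within $2\nu$. By Uhlmann's theorem, an operation on $\mathsf BE^n$ takes $\Psi_1$ to within $2\sqrt\nu$ of $\Psi_2$. Correctness for choice $2$, data processing, and continuity of conditional entropy \cite{winter} give
\[
I(R_2;\mathsf BE^n)_{\Psi_1}\ge2m-O(\sqrt\nu)m-O(1).
\]

Next, apply Condition~2 to Bob with choice $1$. The simulated output has overlap at least $1-2\nu$ with $\Phi^{B_{\rm out}R_1}$. A branch in which the simulator does not obtain $A_1$ has overlap at most $1/4$, so such branches have probability at most $3\nu$. In the remaining branches, $R_2$ is maximally mixed and independent of $\mathsf B$. Hence, $I(R_2;\mathsf B)_{\Psi_1}\le O(\nu)m+O(1)$, and
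\[
2m-O(\sqrt\nu)m-O(1)\le I(R_2;E^n\mid\mathsf B)_{\Psi_1}\le2H(E^n)\le2nh(p).
\]
Letting $n\to\infty$ and then $\nu\to0$ gives $C_{\rm QOT}(\mathcal Z_p)\le h(p)$.

\section{Concluding Remarks}\label{sec:concl}

An erasure channel hides from Alice the location of her entanglement with Bob. The pure-loss and dephasing channels provide no erasure pattern, but the parties can create the same uncertainty themselves. They can do so at arbitrarily small cost in rate, even if one of them is malicious, and this determines both capacities.

The result is asymptotic. The scheme needs very large blocklengths, and we make no claim of computational efficiency. The capacity of the pure-loss channel under a fixed energy constraint remains open, as does the effect of giving part of the environment to the dishonest party.

\appendices

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

\emph{Choice of $\varphi$.} Write $I_0\triangleq H(A)_\psi-H(E)_\psi$. For $\mathcal Z_p$, take $\varphi=\Phi$. Then $I_0=1-h(p)>r$ and $H(E)=h(p)>r$. In particular, $p\ne1/2$.

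For $\mathcal L_\eta$, a two-mode squeezed vacuum with mean photon number $x$ gives thermal marginals on $A,B,E$ with means $x,\eta x,(1-\eta)x$. A thermal state with mean $y$ has entropy $\log(\mathrm ey)+o(1)$ as $y\to\infty$. Thus, $I_0\to-\log(1-\eta)$ and $2H(E)-H(B)\to\infty$ as $x\to\infty$. Fix a large $x$ and truncate the state at $n_{\max}$ photons. Entropy is continuous on sets of bounded mean photon number \cite{winter}, so for large $n_{\max}$ the truncated state $\varphi$ satisfies
\begin{equation}\label{eq:room}
I_0>r,\qquad2H(E)-H(B)>3I_0 .
\end{equation}
Again $H(E)>r$, and $\psi$ is supported on finite-dimensional spaces.

\emph{Parts (a) and (b).} Let $\tilde X_0$ have $k_0\triangleq\lfloor\ell(I_0-\delta)\rfloor$ qubits. The random measurement used in state merging \cite{how} provides Kraus operators $G_s$ such that
\begin{equation}\label{eq:merge}
\sum_sP(s)\bigl\|\chi_s^{\tilde X_0E^\ell}-\pi\otimes(\psi^E)^{\otimes\ell}\bigr\|_1\le2^{-\Omega(\ell)} .
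\end{equation}
For $\mathcal Z_p$, we use a specific measurement. In the Hadamard basis,
\[
\psi^{\otimes\ell}=2^{-\ell/2}\sum_{y,e}\sqrt{p_e}\,\ket{y+e}^{A^\ell}\ket y^{B^\ell}\ket e^{E^\ell},\qquad p_e\triangleq p^{|e|}(1-p)^{\ell-|e|}.
\]
Let $\mathsf H$ be a full-rank parity-check matrix of an $[\ell,k_0]$ code with exponentially small error on the binary symmetric channel. Bob measures $s=\mathsf Hy$ and keeps $\mathsf H'y$ as $\tilde X_0$, where $\mathsf H'$ completes $\mathsf H$ to an invertible matrix. For $e$ among the coset leaders and $\mathsf Hy=s$, the vectors $y+e$ are distinct, which proves \eqref{eq:merge}. The states $\chi_s$ differ only by shifts on $A^\ell$, so the error is the same for every $s$.

Let $\tilde T$ have $\lfloor\ell(H(E)-\delta)\rfloor$ qubits. In an eigenbasis of $\psi^E$, the type classes of size $2^{\ell(H(E)\pm\delta/2)}$ carry all but an exponentially small weight. Cut each into sets of size $\dim\tilde T$, leaving an exponentially small fraction. Let $V$ write the position within a set in $\tilde T$ and the name of the set in $\tilde J$. The image of $(\psi^E)^{\otimes\ell}$ is exponentially close to $\pi^{\tilde T}$ tensored with a state of rank at most $2^{3\delta\ell}$. Let $\upsilon$ purify the latter, with $\dim J\le2^{3\delta\ell}$.

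Uhlmann's theorem gives a partial isometry $A^\ell\to X_0TJ$ that achieves (a). We complete it to $U_s$ by sending its kernel into the subspace $O\ne0$. Since $\chi_s$ is pure, \eqref{eq:merge} also gives
\[
I(s;A^\ell)=\ell H(A)-k_0-\ell H(E)+o(\ell)\le2\delta\ell .
\]

\emph{Part (c).} The map $\mathcal Z_p^\dagger$ is invertible, so we take $W$ to be the preimage of $I-\varphi$.

For $\mathcal L_\eta$, let $Q$ project onto at most $n_{\max}$ photons. The channel maps $\ket i\langle j|$ to $\eta^{(i+j)/2}\ket i\langle j|$ plus terms with fewer photons. It is therefore invertible on the operators supported on $Q$. Hence, there is a bounded observable $W_0$ such that
\[
\Delta\triangleq(\operatorname{id}\otimes\mathcal L_\eta^\dagger)(W_0)-(I-\varphi)
\]
satisfies $Q\Delta Q=0$. By the Cauchy--Schwarz inequality, $\Delta\ge-\tau I-\kappa(I-Q)$ with $\kappa\triangleq\|\Delta\|^2/\tau+\|\Delta\|$. Also, $\mathcal L_\eta^\dagger(I-Q)\ge\eta^{n_{\max}+1}(I-Q)$. The observable $W\triangleq W_0+\kappa\eta^{-n_{\max}-1}(I-Q)$ has the required properties.

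\emph{Part (d) for $\mathcal L_\eta$.} Every reply other than a refusal has score zero. We show that the probability in (d) is $o(1)$ for every strategy.

The joint state of $s,A^\ell,E^\ell$ depends only on the POVM by which Bob produces $s$. Fix this POVM, and let $B'$ contain his output $s$ and his purified remaining state. By the quantum asymptotic equipartition property \cite{tcr}, $(\psi^{AB})^{\otimes\ell}$ is within $o(1)$ of a subnormalized state bounded above by $2^{-\ell(H(E)-H(B)-\delta)}I\otimes\rho$ for some state $\rho$. Apply Bob's measurement and $U_s$, project onto $O=0$, and trace out $J$. The result is within $o(1)$ of a subnormalized state $\omega$ such that
\[
\omega^{TX_0B'}\le2^{-t}I^T\otimes\rho'^{X_0B'},\qquad t\triangleq\ell(H(E)-H(B)-I_0-4\delta),
\]
for some state $\rho'$. Under this hypothesis, the decoupling theorem \cite{dbwr} states that a uniform Clifford on $T$ gives
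\[
\E\bigl\|\omega^{YX_0B'}-\pi^Y\otimes\omega^{X_0B'}\bigr\|_1\le2^{(2k-\log\dim T-t)/2}.
\]
This is $o(1)$ by \eqref{eq:room}. By Uhlmann's theorem, there are channels $\mathcal D_{s,\Theta}$ on the complementary registers that recover a purification of $Y$ with failure probability $o(1)$.

These channels may depend on the POVM. However, the failure probability is bilinear in the POVM and the family of channels, and both range over compact convex sets. The minimax theorem gives one family that works for all POVMs.

\emph{Part (d) for $\mathcal Z_p$.} Alice applies the change of variables $(\mathsf H,\mathsf H')$ to $A^\ell$ and measures the first part. She performs a Bell measurement on the second part and $\tilde X_0$. Together with $s$, this gives the difference $d\in\F_2^\ell$ between the two parties' Hadamard labels, and $k_0$ phase bits. The score is
\[
\mathbf 1\{\text{some phase bit is nonzero}\}+\sum_{i=1}^\ell\frac{d_i-p}{1-2p}.
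\]
Identify $(s,\tilde X_0)$ with $B^\ell$ by the same change of variables. The part of Bob's purified strategy in which he does not refuse can be expanded as
\[
\ket y\longmapsto\sum_{u,v\in\F_2^\ell}(-1)^{v\cdot y}\ket{y+u}\otimes\ket{\phi_{u,v}} .
\]
On $\psi^{\otimes\ell}$, terms with different $(e,u,v)$ are orthogonal. The term $(e,u,v)$ gives $d=e+u$, and its phase bits vanish exactly when $v$ is in the row space of $\mathsf H$. Therefore,
\[
z=\Prb[\text{refusal}]+\sum_{u,v}\|\phi_{u,v}\|^2\bigl(|u|+\mathbf 1\{v\notin\text{row space of }\mathsf H\}\bigr).
\]
The terms with $u=0$ and $v$ in the row space sum to a vector $\sum_s\ket s\chi_s\otimes\phi_s'$ of norm at most one. Everything else has squared norm at most $z$. Take $Y^*=\tilde Y$. Since the error in (a) is the same for every $s$, the probability in (d) is at most $2z+2^{-\Omega(\ell)}$. \hfill$\square$

\section{Proof of Lemma \ref{lem:hide}}\label{app:hide}

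We first establish two facts about general linear groups. For $S\subseteq[d]$, write $\Gamma_S\triangleq\GL([d]\setminus S)$. The \emph{corner} of $g\in\GL_d(\F)$ is the pair $(g_{SS},(g^{-1})_{SS})$. Call $g$ \emph{regular} if $g_{S^cS}$ is injective and $(g^{-1})_{SS^c}$ is surjective. Distances between distributions are in total variation.

\begin{lemma}\label{lem:corner}
Let $|S|=t$ and $d\ge3t+i$ with $i\ge1$. Up to error $O(q^{-i})$, a uniform $g\in\GL_d(\F)$ is regular and has a uniform corner. Conversely, suppose that a random $g$ has these two properties up to error $O(q^{-i})$, and that the law of $g\Gamma_S$ is invariant under left multiplication by $\Gamma_S$. Then $g\Gamma_S$ is uniform up to error $O(q^{-i})$.
\end{lemma}
\begin{proof}
The coset $g\Gamma_S$ corresponds bijectively to the columns $S$ of $g$ together with the rows $S$ of $g^{-1}$. Write these as $\binom{A}{C}$ and $(A'\ B')$. The only constraint is $A'A+B'C=I$.

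Let $B'$ and $C$ be uniform and independent. The matrix $C$ has corank $j$ with probability at most $q^{jt-j(d-t)}$. Given such a $C$, the product $B'C$ is uniform on a space of size $q^{t(t-j)}$. For every $t\times t$ matrix $M_0$, it follows that
\[
\Prb[B'C=M_0,\ C\text{ not injective}]\le q^{-t^2}\sum_{j\ge1}q^{-j(d-3t)}\le2q^{-t^2-i},
\]
and $\Prb[B'C=M_0]=q^{-t^2}(1+O(q^{-i}))$. The same bound holds for $B'$ not surjective. Conditioning on the constraint proves the first claim.

For the second claim, it suffices to show that $\Gamma_S$ acts transitively on the regular cosets with a given corner. Let $(B_1',C_1)$ and $(B_2',C_2)$ be regular with $B_1'C_1=B_2'C_2$. The map $C_1v\mapsto C_2v$ sends $\operatorname{im}C_1\cap\ker B_1'$ onto $\operatorname{im}C_2\cap\ker B_2'$. Extend it by an isomorphism between the kernels, and then by matching preimages of a complement of $\operatorname{im}(B_1'C_1)$ in $\F^t$. This gives an invertible $u$ with $uC_1=C_2$ and $B_2'u=B_1'$.
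\end{proof}

\begin{lemma}\label{lem:mix}
The following hold in $\Gamma=\GL_{2w}(\F)$ for large $\ell$.
\begin{enumerate}[(a)]
\item If $|D\cap D'|\ge f$, then $\|P_DP_{D'}-P_{D\cup D'}\|\le|D\setminus D'|\,|D'\setminus D|\,q^{-f/3}$.
\item If $|S|\le6f$ and $\mu$ is a mask, then $\mu\Gamma_S$ is uniform up to error $O(q^{-f})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim is immediate if one set contains the other. Suppose next that each difference has one element, and set $S=D'\setminus D$. By Lemma~\ref{lem:corner}, a uniform element of $\GL(D')$ is regular and has a uniform corner up to error $O(q^{2-f})$. It retains these properties in $\GL(D\cup D')$. Multiply it on both sides by independent uniform elements of $\GL(D)$. By the same lemma, the product is uniform on $\GL(D\cup D')$ up to error $O(q^{2-f})$. Thus,
\[
\|P_DP_{D'}-P_{D\cup D'}\|^2=\|P_DP_{D'}P_D-P_{D\cup D'}\|=O(q^{2-f}).
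\]
In general, choose $D_1$ strictly between $D\cap D'$ and $D$, after exchanging the two sets and taking adjoints if necessary. Induction gives
\[
P_DP_{D'}=P_DP_{D_1}P_{D'}\approx P_DP_{D_1\cup D'}\approx P_{D\cup D'},
\]
and the two errors sum to the stated bound.

(b) We may enlarge $S$ to size $t=6f$. Let $P$ consist of the first $37f$ columns of $u$, and $Q$ of the first $37f$ rows of $u^{-1}$. Then $\mu^{\pm1}=I+P(g_0^{\pm1}-I)Q$. Each of $P,Q$ is a uniform full-rank matrix. Except with probability $O(q^{-f})$, the row submatrices $P_S,P_{S^c}$ and the column submatrices $Q_S,Q_{S^c}$ have full rank. Fix such a $u$.

Choose a subspace of $\ker P_S$ of codimension $2t$ in $\F^{37f}$ that meets $\operatorname{im}Q_S$ trivially. Choose a complement containing $\operatorname{im}Q_S$. In an adapted basis, $Q_S$ has its image in a set $S'$ of $2t$ coordinates, and $P_S$ depends only on these coordinates.

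Since $37f=3(2t)+f$, Lemma~\ref{lem:corner} applies to $g_0$ and $S'$. The corner of $\mu$ is a surjective affine image of the corner of $g_0$, so it is uniform up to error $O(q^{-f})$. If $g_0$ is regular, then $(g_0-I)Q_S$ is injective and $P_S(g_0^{-1}-I)$ is surjective, so $\mu$ is regular. Finally, the law of $\mu$ is invariant under conjugation. The second claim of Lemma~\ref{lem:corner} completes the proof.
\end{proof}

We now prove Lemma~\ref{lem:hide}. We may take $\omega$ to be pure. By hypothesis, it has the form
\[
2^{-w/2}\sum_c\ket c\otimes v_c,\qquad v_c\triangleq\sum_{z\in\{0,1\}^w,\,|z|\le\beta w}(-1)^{z\cdot c}\,v^{(z)},
\]
with $\sum_z\|v^{(z)}\|^2=1$. There are at most $2^{wh(\beta)}\le2^f$ indices $z$, so
\begin{equation}\label{eq:l1}
\sum_z\|v^{(z)}\|\le2^{f/2}.
\end{equation}
The failure outputs of $\mathcal H_1$ and $\mathcal H_2$ agree. On success, $\mathcal H_j$ is equivalent to applying $\Pi(\sigma_{j,c}\mu)$, measuring $\mathsf g$, and announcing the inverse of the outcome. With $c$ uniform and $u_c\triangleq P_{D(c)}v_c$, it therefore suffices to compare
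\[
\omega_j\triangleq\E_{c,\mu}\,\Pi(\sigma_{j,c}\mu)\,u_cu_c^\dagger\,\Pi(\sigma_{j,c}\mu)^\dagger,\qquad j\in\{1,2\}.
\]

For a set $S$ of coordinates, define
\[
E_S\triangleq P_{S^c},\qquad\Delta_S\triangleq\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}E_{S'} .
\]
Every vector in the range of $\Delta_S$ is $\Gamma_S$-invariant, and M\"obius inversion gives $P_{D(c)}=\sum_{S\subseteq D(c)^c}\Delta_S$. Split this sum as $P_c^{\rm low}+P_c^{\rm high}$, according to whether $|S|\le3f$ or $|S|>3f$.

\emph{The large sets have little weight.} Fix a unit vector $v$ and the values $c_1,\dots,c_f$. Consider only sets $S$ that avoid the corresponding $f$ coordinates of $D(c)$. For these sets, Lemma~\ref{lem:mix}(a) gives $\|E_SE_{S'}-E_{S\cap S'}\|\le4w^2q^{-f/3}$. If these identities were exact, the $\Delta_S$ would be mutually orthogonal projectors. Expanding the products gives
\[
\|\Delta_S\Delta_{S'}-\mathbf 1\{S=S'\}\Delta_S\|\le2^{4w}4w^2q^{-f/3}\le2^{-25w}.
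\]
There are at most $2^{4w}$ pairs of sets. Hence, $\sum_S\|\Delta_Sv\|^2\le1+2^{-20w}$ and
\[
\|P_c^{\rm high}v\|^2\le\sum_{S\subseteq D(c)^c,\,|S|>3f}\|\Delta_Sv\|^2+2^{-20w}.
\]
Over the remaining bits of $c$, a set with $|S|>3f$ avoids $D(c)$ with probability at most $2^{-2f}$. Thus, $\E_c\|P_c^{\rm high}v\|^2=O(2^{-2f})$. The vectors $v^{(z)}$ do not depend on $c$, so \eqref{eq:l1} and the triangle inequality give
\[
\bigl(\E_c\|P_c^{\rm high}v_c\|^2\bigr)^{1/2}=O(2^{-f/2}).
\]
Since $\E_c\|u_c\|^2\le1$, replacing $u_c$ by $P_c^{\rm low}v_c$ changes $\omega_j$ by $O(2^{-f/2})$ in trace norm.

\emph{The mask hides the small sets.} Fix $c$ and sets $S,S'$ of size at most $3f$. The operator $Y_0\triangleq(\Delta_Sv_c)(\Delta_{S'}v_c)^\dagger$ is invariant under conjugation by $\Gamma_{S\cup S'}$. By Lemma~\ref{lem:mix}(b),
\[
\bigl\|\E_\mu\Pi(\sigma_{j,c}\mu)Y_0\Pi(\sigma_{j,c}\mu)^\dagger-\E_{u\in\Gamma}\Pi(u)Y_0\Pi(u)^\dagger\bigr\|_1=O(q^{-f})\|Y_0\|_1 .
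\]
The second average does not depend on $j$. Moreover, $\sum_S\|\Delta_Sv_c\|\le2^{4w}2^{f/2}\le2^{5w}$, so the errors sum to $O(2^{10w}q^{-f})=O(2^{-90w})$. We conclude that $\|\omega_1-\omega_2\|_1=O(2^{-f/2})$. \hfill$\square$

\end{document}
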